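# NOISE CANCELLATION IN RESHUFFLED MUON AT FIXED MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for Muon under random reshuffling (RR) need a momentum buffer that remembers an entire pass. At the fixed momentum used in practice, the buffer is asymptotically as noisy under RR as under sampling with replacement (IID). We show that reshuffling helps nonetheless, because the polar directions themselves partly cancel. For a large pool of independently drawn, smooth and possibly nonconvex components, we compute the limiting covariance of the final iterate and prove that it is never larger under RR than under IID. For large square matrices at a minimizer, with isotropic Gaussian noise and momentum 0.95, RR removes 92.6% of the order-induced variance in flat directions. No sequence of permutations chosen independently of the data removes more, and reusing one permutation is worse than IID from 14 epochs on. A dimension-free gain survives arbitrary noise covariance on the shorter side of the matrix. Over all Gaussian noises, however, the worst-case cancelled fraction is of order $1/r$ at rank $r$.

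## 1 INTRODUCTION

Muon moves a weight matrix along the polar factor of its momentum buffer (Jordan et al., 2024). Two recent analyses give it an $O(\epsilon^{-3})$ query budget when a pool of $N$ components is shuffled (Anonymous, 2027; Huang et al., 2026). Both send the momentum $\beta$ to one, so that sampling errors cancel inside the buffer before orthogonalization.

Practice is far from this regime. The language-model runs of Anonymous (2027) use $N=1024$ and $\beta=0.95$. Appendix D.2 of that paper computes that RR then lowers the second moment of the buffer noise by only 3.7%, and that the reduction vanishes as $N$ grows. Yet RR beats IID in those runs, and its lead shrinks when the component list is replicated before shuffling.

*When the buffer cannot tell RR from IID, how much of Muon's noise does reshuffling still cancel?*

We answer this exactly in the large-pool limit. The weights accumulate polar directions over a whole pass even when the buffer forgets quickly, so cancellation can occur after orthogonalization. Proving this meets two obstacles.

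**First obstacle: identifying what cancels after the polar map.** Each direction is a nonlinear function of several consecutive components. A pass contains every component once, but contains almost none of the possible pairs or triples. We must separate the effect of individual components from the effect of their interactions.

**Second obstacle: linearizing a discontinuous update on reused data.** The polar map is discontinuous, and after one epoch the iterate depends on every component it will meet again. Neither a pathwise Taylor expansion nor the usual martingale argument applies.

**Contributions.**

- **An exact comparison of samplers at fixed momentum.** Theorem 1 gives the limiting covariance of the actual iterates along a nonconvex trajectory. It ranks RR, reshuffling of replicated lists, and IID in the positive semidefinite order.
- **A floor for data orders.** Under isotropic Gaussian noise, Theorem 2 gives closed forms for the variance and loss gaps. RR attains the smallest possible variance in flat directions, while shuffling once can be worse than IID.
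- **The cancelled fraction.** Theorem 3 evaluates it for large square matrices, bounds it uniformly over covariances on the shorter side, and determines its worst-case order in the rank.

## 2 RELATED WORK

**Reshuffling with linear updates.** RR improves the guarantees of SGD (Mishchenko et al., 2020) and of heavy-ball momentum (Qiu et al., 2024; Shaw & Whalley, 2025). Perko (2025) models the noise of shuffled SGD by Brownian bridges. For Muon we find a further term that does not return to zero at the end of a pass.

**Muon at fixed momentum.** Fixed momentum can bias Muon away from stationarity, with fresh samples (Do et al., 2026) and under shuffling (Huang et al., 2026). In our limit all samplers share the same bias, and we compare the fluctuations around it.

The closest calculation is that of Xie (2026), who expands the polar update in Hermite polynomials under a stream of fresh Gaussian samples. The factors $\tau_k$ and $\kappa$ below, and the limit $p_1\to64/(9\pi^2)$, appear there. That work has no finite pool, and its loss theorem concerns a surrogate recursion.

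**Permutation statistics.** We use the projection of Hoeffding (1948). That permutations remove the additive part of a statistic is a classical principle in serial rank tests (Hallin et al., 1985) and Latin hypercube sampling (Stein, 1987). Linearization around a mean path is standard in stochastic approximation (Kushner & Yin, 2003). Our task is to justify these steps for a discontinuous recursion that reuses its data, and to evaluate the outcome for the polar map.

Table 1: **Closest results.**

| Paper | Momentum | Quantity studied | Conclusion about RR |
|---|---|---|---|
| Anonymous (2027), Thm. 1; Huang et al. (2026) | $\beta\to1$ | Gradient norm | $O(\epsilon^{-3})$ budget |
| Anonymous (2027), App. D.2 | Fixed | Buffer at frozen weights | No gain as $N\to\infty$ |
| Xie (2026) | Fixed | Surrogate iterates | Not considered |
| **This work** | **Fixed** | **Actual iterates** | **Exact, nonvanishing gain** |

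## 3 PRELIMINARIES

**Notation.** Weights lie in $\mathbb R^{m\times r}$ with $m\ge r$, after transposing if necessary. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Put $X\otimes Y=\operatorname{vec}(X)\operatorname{vec}(Y)^\top$ and $X^{\otimes2}=X\otimes X$. The matrix $G$ has independent standard normal entries. The map $\operatorname{Polar}$ sets all positive singular values to one. Constants $C$ and $O(\cdot)$ may depend on everything except $N$, and $\tilde O$ also hides powers of $\log N$.

### 3.1 Problem setting: A large random pool

The pool consists of independent copies $z_1,\dots,z_N$ of a random variable $z$. The components are $\phi(\cdot,z_i)$, with gradients $g(\cdot,z_i)$. The training loss is $f=N^{-1}\sum_i\phi(\cdot,z_i)$ and the population loss is $F=\mathbb E\phi(\cdot,z)$.

The *Gaussian model* is $\phi(W,z)=F(W)+\langle z,W\rangle$, where $F\in C^3$ has a Lipschitz gradient and $z$ is a centered, nondegenerate Gaussian matrix.

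### 3.2 Muon under different data orders

Fix $\beta\in(0,1)$, $h>0$, a number of epochs $K$, and a deterministic $W_0$. Set $T=KN$, $\eta=h/N$ and $M_0=0$. Given labels $j_1,\dots,j_T\in[N]$, run
$$M_t=\beta M_{t-1}+g(W_{t-1},z_{j_t}),\qquad W_t=W_{t-1}-\eta\,\Phi(M_t).\tag{1}$$
Muon has $\Phi=\operatorname{Polar}$. With this stepsize the weights can travel a distance of order one in each pass.

**Samplers.** IID draws labels independently and uniformly. For $c$ dividing $K$, the sampler $\mathrm{RR}_c$ runs $K/c$ independent uniform shuffles of a list containing each label $c$ times, as in the controls of Anonymous (2027). Ordinary RR is $\mathrm{RR}_1$. Shuffle-once (SO) repeats one uniform permutation.

**Definition 1 (Admissible sampler).** Let $\ell=\lceil\log^2N\rceil$. A sampler is *admissible* if it is independent of the pool, its law is invariant under relabeling, and with probability $1-O(N^{-3})$ both of the following hold:

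- no label occurs more than $\ell^2$ times;
- at most $\ell^2$ positions repeat one of the preceding $2\ell$ labels.

All the samplers above are admissible, as is any data-independent sequence of permutations after a uniform relabeling (Lemma 3). Relabeling does not change expected losses. We measure the noise due to the order by
$$V^N:=N\,\mathbb E\operatorname{Cov}(W_T\mid z_1,\dots,z_N).$$

**Additive and interaction noise.** For a stream $(\zeta_n)_{n\in\mathbb Z}$ of independent copies of $z$, let $O_n(W)=\Phi\big(\sum_{s\ge0}\beta^sg(W,\zeta_{n-s})\big)$. Suppressing $W$, define
$$\begin{aligned}b&=\mathbb EO_0,& a_s(z)&=\mathbb E[O_0\mid\zeta_{-s}=z]-b,\qquad a=\sum_{s\ge0}a_s,\\ \Sigma&=\sum_{n\in\mathbb Z}\operatorname{Cov}(O_0,O_n),&\Gamma&=\Sigma-\mathbb E\,a(z)^{\otimes2}.\end{aligned}\tag{2}$$
Here $a(z)$ is the mean total effect of one visit to $z$, and $\Sigma$ is the long-run covariance of the directions. The matrix $\Gamma$ is the part of $\Sigma$ due to interactions between components. The series converge by Lemma 2.

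## 4 MAIN THEORETICAL RESULTS

**Assumption 1 (Smoothness).** *Every $g(\cdot,z)$ is $L$-Lipschitz, and $\mathbb E\|g(W_0,z)\|^2<\infty$.*

**Assumption 2 (Regularity on average).** *The map $\Phi$ is bounded and Borel, and $b$ has a locally Lipschitz derivative. Let $\omega(M,\rho)$ be the diameter of the image under $\Phi$ of the open ball of radius $\rho$ about $M$. Then*
$$\mathbb E\,\omega(M+g(W,z),\rho)\le C\rho\quad\text{for all }M,W\text{ and }\rho>0.$$

**Discussion of Assumption 2.** The assumption allows jumps. It holds for the exact polar map in the Gaussian model. It also holds for Newton–Schulz iterations started from $M/(\|M\|+\varepsilon)$ with $\varepsilon>0$, under any data law satisfying Assumption 1 with uniformly Lipschitz component Hessians (Lemma 1).

### 4.1 Covariance of Muon under reshuffling

Define the mean path $w$, its propagator $R$, and the influence $A$ of a visit at time $u\in[0,K]$ by
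$$w'=-h\,b(w),\quad w(0)=W_0;\qquad R'=hR\,Db(w),\quad R(K)=I;\qquad A(u,z)=R(u)\,a(w(u),z).$$

**Theorem 1 (Reshuffling at fixed momentum).** *Under Assumptions 1–2, as $N\to\infty$, the matrix $V^N$ converges under IID and $\mathrm{RR}_c$ to*
$$V_{\rm IID}=h^2\int_0^KR\,\Sigma(w)R^\top du,\qquad V_c=V_{\rm IID}-\frac{h^2}{c}\sum_{k=1}^{K/c}\mathbb E\Big(\int_{(k-1)c}^{kc}A(u,z)\,du\Big)^{\otimes2}.\tag{3}$$
*If $c$ divides $c'$ and $c'$ divides $K$, then*
$$0\preceq h^2\int_0^KR\,\Gamma(w)R^\top du\preceq V_c\preceq V_{c'}\preceq V_{\rm IID}.\tag{4}$$
*For every admissible sampler,*
$$N\,\mathbb E(W_T-w(K))^{\otimes2}=V^N+h^2\,\mathbb E\Big(\int_0^KA(u,z)\,du\Big)^{\otimes2}+o(1).\tag{5}$$

**Discussion of Theorem 1.** All admissible samplers follow the same mean path. By (5), they also share the error caused by drawing the pool. The theorem separates the two effects that the replicated-list controls probe: $V_{\rm IID}-V_K$ is the gain from equal visit counts, and $V_K-V_1$ is the gain from spacing the visits. Neither reduces $\Gamma$.

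### 4.2 Proof sketch of Theorem 1

**Step 1, linearize.** Concentration holds uniformly over small shifts of the mean path, so it applies to the shift chosen by the algorithm. Up to $\tilde O(N^{-5/8})$, the final error is a weighted sum of directions evaluated on the deterministic path (Lemma 4).

**Step 2, project onto single components.** Each direction splits into an additive part and an interaction part. Two interaction terms are uncorrelated unless their momentum windows share at least two labels. Under IID and $\mathrm{RR}_c$, distant windows rarely do, so both samplers accumulate the same $\Gamma$.

**Step 3, count visits.** The additive part is $\sum_tA(t/N,z_{j_t})$. Two distinct positions in one cycle carry the same label with probability about $1/N-1/(cN)$, against $1/N$ under IID. This deficit gives the subtracted term in (3).

### 4.3 The size of the gain under Gaussian noise

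Now take $\Phi=\operatorname{Polar}$ in the Gaussian model. To isolate the noise floor, let $W_0$ be a local minimizer of $F$, with Hessian $H$. The polar map is odd, so $w\equiv W_0$. Define the *cancelled fraction*
$$\chi:=\mathbb E\|a(W_0,z)\|^2/\operatorname{tr}\Sigma(W_0).$$
By (3), $\operatorname{tr}V_1/\operatorname{tr}V_{\rm IID}\to1-\chi$ as $h\to0$.

**Theorem 2 (Variance, optimality and loss).** *Let $z=\sigma G$. For a unit eigenvector $e$ of $H$ with eigenvalue $\mu$, put*
$$x=h\mu\,\sqrt{\frac{1+\beta}{1-\beta}}\;\frac{\mathbb E\|G\|_*}{\sigma mr}.$$

*(a) The limits $v$ of $e^\top V^Ne$ satisfy, with continuous extension at $x=0$,*
$$\frac{v_c}{v_{\rm IID}}=1-\chi\,\frac{\tanh(cx/2)}{cx/2},\qquad \frac{v_{\rm SO}}{v_1}=\frac{\tanh(Kx/2)}{\tanh(x/2)}.\tag{6}$$

*(b) Every admissible sampler has $\liminf_N e^\top V^Ne\ge(1-\chi)v_{\rm IID}$.*

*(c) For two admissible samplers with matrices $V^N$ and $\tilde V^N$, the gap in $\mathbb EF(W_T)$ and the gap in $\mathbb Ef(W_T)$ both equal $\operatorname{tr}[H(V^N-\tilde V^N)]/(2N)+o(1/N)$.*

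**Discussion of Theorem 2.** The weights relax along $e$ in $1/x$ passes. RR has ratio at most $1-\chi+x^2/12$, so it attains the floor in (b) as $x\to0$. For comparison, the buffer ratio of Anonymous (2027, Eq. (11)) at $\beta=1-\lambda/N$ tends to $1-\tanh(\lambda/2)/(\lambda/2)$. In (6), the memory of the weights has taken the place of the memory of the buffer.

At $\chi=1$, the value for a linear update, (6) would give $v_{\rm SO}/v_{\rm IID}\le\coth(x/2)-2/x<1$. For Muon this ratio tends to $K(1-\chi)$ as $x\to0$, which exceeds one for large $K$. A reused permutation repeats the same interaction error in every pass.

**Theorem 3 (The cancelled fraction).** *Let $P_k$ be the degree-$k$ Hermite component of $\operatorname{Polar}(z)$, and let $p_k=\|P_k\|_2^2/r$. Then*
$$\chi=\frac{\sum_{k\text{ odd}}\alpha_kp_k}{\sum_{k\text{ odd}}\tau_kp_k},\qquad \alpha_k=\frac{(1-\beta^2)^k}{(1-\beta^k)^2},\qquad\tau_k=\frac{1+\beta^k}{1-\beta^k}.\tag{7}$$

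*(a) For every noise covariance, $2/(\pi r)\le\chi<1$.*

*(b) If $z=\sigma G$ and $m=r\to\infty$, then $\chi$ converges to (7) evaluated at*
$$p_k=\frac4{\pi^2}\Big(\frac1k+\frac1{k+2}\Big)^2\qquad(k\text{ odd}).\tag{8}$$
*As $\beta\to1$, this limit tends to $256/[9(14\zeta(3)+4+\pi^2)]\approx0.9266$, where $\zeta(3)=\sum_{n\ge1} n^{-3}$.*

*(c) If $z=GB$ for any invertible $B\in\mathbb R^{r\times r}$, then*
$$\frac1{1-\chi}\ge1+\frac{2m-r-1}{\kappa(r+1)},\qquad\kappa=\frac{1-\beta+\beta^2}{1+\beta+\beta^2}.$$

*(d) For all $m\ge r$, some nondegenerate Gaussian noise with independent entries has*
$$\chi\le\frac{1+\beta}{\beta^2(1-\beta)\,r}.$$

**Discussion of Theorem 3.** At $\beta=0.95$, the series in (b) gives $\chi\approx0.926$, a variance reduction by a factor of about 13.5. At the same momentum, (c) guarantees factors above 3.9 for $768\times768$ matrices and above 21 for $3072\times768$ matrices, however ill-conditioned $B$ is.

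Parts (a) and (d) show that the worst-case fraction has order $1/r$ at fixed $\beta$. In the example behind (d), the polar factor computes products of many independent signs, which a single visit barely influences on average. The construction is inspired by the graded spin chains of Vitagliano et al. (2010).

## 5 COMPARISON WITH REPORTED EXPERIMENTS

We ran no experiments, and the first two comparisons are qualitative.

**Replicated lists.** Anonymous (2027, Table 4) reports final training losses of 2.52, 2.60, 2.62 and 2.65 for $c=1,4,8$ and IID. This is the order in (4).

**Shuffling once.** At $\beta=0.95$, Huang et al. (2026, Section 4.1) find SO ahead of IID in a three-epoch GPT-2 run, but behind IID after the first few epochs of a 30-epoch ResNet run. SO is ahead in their small MLP study. Formula (6) allows both outcomes, with IID ahead when the run is long and the direction is flat.

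**The constant.** The weights (8) give $\sum_k\tau_kp_k/(\tau_1p_1)\approx1.080$ at $\beta=0.95$. This agrees with the Monte Carlo value of Xie (2026) for $64\times64$ matrices.

## 6 CONCLUSION

Muon benefits from reshuffling even when its momentum memory is far shorter than a pass. Reshuffling cancels the additive part of the polar directions and leaves their interactions. Under isotropic Gaussian noise the additive part is most of the variance, and the rest is a floor for every admissible order.

## AI USE STATEMENT

This paper was written by an AI model. Its own numerical values are evaluations of the displayed formulas and were not checked with software.

## APPENDIX OVERVIEW

Appendix A checks the hypotheses and Appendix B linearizes the recursion. Appendices C–E prove Theorems 1–3, and Appendix F states the limitations. Since $\Phi$ is bounded, a fixed ball contains all points within distance one of the iterates and the mean path. All estimates are uniform for $W$ in this ball, and $N$ is large.

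## A REGULARITY AND ADMISSIBILITY

**Lemma 1 (Examples).** *Under Assumption 1, Assumption 2 holds in either of these cases:*

*(i) the model is Gaussian and $\Phi$ is bounded and semialgebraic, as $\operatorname{Polar}$ is;*

*(ii) $\Phi$ is bounded with a bounded Lipschitz derivative, and the component Hessians are uniformly Lipschitz.*

*Proof.* In case (ii), $\omega(M,\rho)\le C\rho$. The chain rule shows that $W\mapsto O_0(W)$ has a uniformly bounded, uniformly Lipschitz derivative, and hence so does $b$. This covers every polynomial in $M/(\|M\|+\varepsilon)$.

In case (i), $b(W)=\mathbb E\Phi\big(\nabla F(W)/(1-\beta)+z/\sqrt{1-\beta^2}\big)$ is a smooth function of $\nabla F(W)$, so $b\in C^2$.

For the oscillation bound, let $\psi_0$ be an entry of $\Phi$ or its negative. Let $\psi_i(M)$ be the supremum of $\psi_0$ over changes of size at most $\rho$ in each of the first $i$ coordinates of $M$. These functions are bounded and jointly semialgebraic in $(M,\rho)$. In a semialgebraic family of univariate functions, the number of monotone pieces is uniformly bounded (van den Dries, 1998, Ch. 3).

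Thus $\psi_{i-1}$ has total variation at most $C$ on every line parallel to axis $i$. The integral of $\psi_i-\psi_{i-1}$ along that line is at most $2C\rho$. Each coordinate of $z$ has a uniformly bounded conditional density given the others, so $\mathbb E(\psi_i-\psi_{i-1})(M+z)\le C'\rho$ for all $M$. Sum over $i$, over entries and over both signs. □

**Lemma 2 (Mean-square stability).** *Let $X=g(W,z)+X_0$ with $X_0$ independent of $z$. For any random matrix $Y$,*
$$\|\Phi(X)-\Phi(Y)\|_2\le C\|X-Y\|_2^{1/3}.$$
*Consequently $\|a_s\|_2\le C\beta^{s/3}$ and $\|\operatorname{Cov}(O_0,O_n)\|\le C\beta^{|n|/3}$. Moreover, $a$ (in $L^2$), $\Sigma$ and $\Gamma$ are continuous in $W$.*

*Proof.* Split according to whether $\|X-Y\|<\rho$. Assumption 2 and Markov's inequality bound the squared left side by $C\rho+C\|X-Y\|_2^2/\rho^2$. Take $\rho=\|X-Y\|_2^{2/3}$.

For $a_s$, apply this after resampling $\zeta_{-s}$ in the buffer of $O_0$. For the covariance at lag $n>0$, resample all $\zeta_i$ with $i\le0$ in the buffer of $O_n$. The same inequality makes every term of (2) $\tfrac13$-Hölder in $W$, and the series converge uniformly. □

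**Lemma 3 (Admissibility).** *IID, $\mathrm{RR}_c$, and every uniformly relabeled, data-independent sequence of $K$ permutations are admissible.*

*Proof.* A sequence of permutations uses each label $K$ times and has at most $2\ell$ close repeats per epoch boundary.

Let $n=\ell^2$. Under IID or $\mathrm{RR}_c$, given at most $2n$ other positions, a position takes a specified label with probability at most $2/N$. Choose $n$ positions and an earlier partner within distance $2\ell$ of each, and reveal these labels in increasing order of position. The probability of $n$ close repeats is at most
$$\tbinom Tn(2\ell)^n(2/N)^n\le(4eK/\ell)^n.$$
Under $\mathrm{RR}_c$ every label occurs $K$ times. Under IID some label occurs $n$ times with probability at most $N\binom TnN^{-n}\le N(eK/n)^n$. Both bounds are $O(N^{-3})$. □

## B LINEARIZATION ON REUSED DATA

Write $w_t=w(t/N)$, $R_t=R(t/N)$ and $\Delta_t=W_t-w_t$. Call $t$ *good* if $t\ge2\ell$ and $j_{t-2\ell+1},\dots,j_t$ are distinct. Its *window* is $j_{t-\ell+1},\dots,j_t$. For good $t$ and a deterministic shift $y$, define
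$$\hat M_t(y)=\sum_{s<\ell}\beta^sg(w_t+y,z_{j_{t-s}}),\qquad \hat b_t(y)=\mathbb E[\Phi(\hat M_t(y))\mid j],\qquad U_t(y)=\Phi(\hat M_t(y))-\hat b_t(y).$$
Set $U_t(y)=0$ at other times, and $U_t=U_t(0)$. Lemma 2 gives $\|\hat b_t(y)-b(w_t+y)\|\le C\beta^{\ell/3}$, which is smaller than any power of $1/N$.

**Lemma 4 (Linearization).** *For an admissible sampler, with probability $1-O(N^{-3})$,*
$$\max_t\|\Delta_t\|=\tilde O(N^{-1/2}),\qquad\Delta_T=-\eta\sum_{t=1}^TR_tU_t+\tilde O(N^{-5/8}).$$
*Both bounds also hold in $L^2$, and $\mathbb E\|\Delta_T\|^3=\tilde O(N^{-3/2})$.*

*Proof.* Fix an order satisfying the two conditions of Definition 1. Only $\tilde O(1)$ times are not good. They contribute $\tilde O(1)$ to any sum of directions below.

**1. Uniform concentration.** Let $\mathcal Y$ consist of the points of $N^{-1}\mathbb Z^{m\times r}$ in the unit ball. We claim that with probability $1-O(N^{-3})$ the following hold for all intervals $I\subset[T]$, all $y\in\mathcal Y$ and all $\rho\ge1/N$, with $t$ restricted to good times:
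$$\Big\|\sum_{t\in I}U_t\Big\|=\tilde O(\sqrt{|I|}),\qquad\Big\|\sum_{t\in I}(U_t(y)-U_t)\Big\|=\tilde O\big(1+\sqrt{|I|\,\|y\|}\big),\tag{9}$$
$$\sum_{t\in I}\omega(\hat M_t(y),\rho)\le C|I|\rho+\tilde O(1),\tag{10}$$
$$\|M_t-\hat M_t(y)\|<C(\|\Delta_t-y\|+1/N).\tag{11}$$

A window shares labels with at most $\ell^4$ others. Greedy coloring therefore splits the good times into at most $\ell^4+1$ classes, within each of which the summands are independent. All summands are bounded.

Since $\|\hat M_t(y)-\hat M_t(0)\|\le C\|y\|$, Assumption 2 bounds the variance of $U_t(y)-U_t$ by $C\|y\|$. It also bounds the mean and variance of each summand in (10) by $C\rho$.

By Bernstein's inequality, a sum of independent bounded scalars with variance at most $s^2$ deviates from its mean by more than $C(s\sqrt\ell+\ell)$ with probability at most $2e^{-\ell}$. Apply this in each class and coordinate. For (10), use $s\sqrt\ell\le s^2+\ell$, so that the leading term carries no logarithm. A union bound covers the polynomially many choices of $I$, $y$ and $\rho\in\{1/N,2/N,\dots,1\}$. Monotonicity and boundedness of $\omega$ extend (10) to all $\rho\ge1/N$.

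For (11), Markov's inequality gives $\max_i\|g(W_0,z_i)\|\le N^2$ with probability $1-O(N^{-3})$. The terms of $M_t$ with lag $s\ge\ell$ then total $O(N^2\beta^\ell)$. For the other terms, use smoothness and
$$\|W_{t-s-1}-w_t-y\|\le\|\Delta_t-y\|+C(s+1)/N.$$

**2. Size and increments of the error.** Comparing (1) with the differential equation gives, for $s<t$,
$$\Delta_t-\Delta_s=-\eta\sum_{s<i\le t}[\Phi(M_i)-b(w_i)]+O(1/N).\tag{12}$$
Apply (9)–(11) with $y=0$ and $\rho=C(\max_{i\le t}\|\Delta_i\|+1/N)$. This yields
$$\|\Delta_t-\Delta_s\|\le C\,\frac{t-s}N\max_{i\le t}\|\Delta_i\|+\tilde O\Big(\frac{\sqrt{t-s}}N\Big).$$
Split $[T]$ into $O(1)$ intervals on which $C(t-s)/N\le1/2$. Across each interval, the running maximum at most doubles, up to an additive $\tilde O(N^{-1/2})$. Hence $\max_t\|\Delta_t\|=\tilde O(N^{-1/2})$. Substituting back gives $\|\Delta_t-\Delta_s\|=\tilde O(\sqrt{t-s}/N)$.

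**3. Freezing the error on blocks.** Split any $[t]$ into $O(N^{1/4})$ blocks of length at most $N^{3/4}$. On each block, choose $y\in\mathcal Y$ nearest to the first value of $\Delta$. Then $\|y\|=\tilde O(N^{-1/2})$, and $\|\Delta_i-y\|=\tilde O(N^{-5/8})$ throughout the block. For good $i$,
$$\Phi(M_i)-b(W_i)-U_i=[\Phi(M_i)-\Phi(\hat M_i(y))]+[U_i(y)-U_i]+[\hat b_i(y)-b(W_i)].$$
Each bracket sums to $\tilde O(N^{1/8})$ over the block. For the first use (10)–(11), for the second use (9), and for the third use the Lipschitz continuity of $b$. Therefore, uniformly in $t$,
$$\sum_{i\le t}[\Phi(M_i)-b(W_i)-U_i]=\tilde O(N^{3/8}).$$

**4. Solving the linear recursion.** With $J_i=Db(w_i)$, we have $b(W_i)-b(w_i)=J_i\Delta_{i-1}+\tilde O(1/N)$. Equation (12) becomes
$$\Delta_t=-\eta\sum_{i\le t}(J_i\Delta_{i-1}+U_i)+\tilde O(N^{-5/8}).$$
By the discrete Grönwall inequality, $\Delta_T$ is within $\tilde O(N^{-5/8})$ of
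$$-\eta\sum_t(I-\eta J_T)\cdots(I-\eta J_{t+1})U_t.$$
Each matrix product equals $R_t+O(1/N)$. On the exceptional event, $\max_t\|\Delta_t\|$ and $\eta\sum_tR_tU_t$ are still bounded, which gives the moment estimates. □

## C PROOF OF THEOREM 1

**Decomposition.** Let $\hat a_s$ be defined like $a_s$, with the buffer truncated to $\ell$ terms. For good $t$, put
$$Q_t=U_t-\sum_{s<\ell}\hat a_s(w_t,z_{j_{t-s}}).$$
Given the order, $\|Q_t\|_2=\tilde O(1)$ and $\mathbb E[Q_t\mid j,z_i]=0$ for every label $i$. Thus $Q_t$ is orthogonal to every function of a single datum. Two such terms are uncorrelated if their windows share at most one label, since they are independent and centered given the shared datum.

Write $A_t(z)=A(t/N,z)$ and
$$X=N^{-1/2}\sum_{t=1}^TA_t(z_{j_t}),\qquad Y=N^{-1/2}\sum_{t\text{ good}}R_tQ_t.$$
We claim that
$$\big\|\sqrt N\Delta_T+h(X+Y)\big\|_2=\tilde O(N^{-1/8}),\qquad\|X\|_2+\|Y\|_2=\tilde O(1).\tag{13}$$
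Orders violating Definition 1 contribute $\tilde O(N^{-2})$ to the squared norms, so consider the other orders. Collect the additive terms of $\sum_tR_tU_t$ by the position $i$ of their datum. Position $i$ receives
$$\sum_{s<\ell,\ i+s\text{ good}}R_{i+s}\hat a_s(w_{i+s},z_{j_i}).$$
By Lemma 2 this differs from $A_i(z_{j_i})$ by $\tilde O(N^{-1/3})$ in $L^2$, except at $\tilde O(1)$ positions where the difference is $\tilde O(1)$. The differences are centered, and each label occurs $\tilde O(1)$ times. Their sum divided by $\sqrt N$ thus has norm $\tilde O(N^{-1/3})$.

Lemma 4 now gives the first bound in (13). The second holds because each summand is correlated with only $\tilde O(1)$ others.

**Two runs on one pool.** Let primes denote a second run with an independent order. Then
$$V^N=N\,\mathbb E\Delta_T^{\otimes2}-N\,\mathbb E[\Delta_T\otimes\Delta_T'].$$
All mixed moments of additive and interaction terms vanish. By relabeling invariance, two windows from different runs are both good and share two labels with probability $O(\ell^4/N^2)$. Hence $\mathbb E[Y\otimes Y']=\tilde O(1/N)$. Also $\mathbb P(j_t=j'_s)=1/N$, so
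$$\mathbb E[X\otimes X']=N^{-2}\,\mathbb E\Big(\sum_tA_t(z)\Big)^{\otimes2}\longrightarrow\mathbb E\Big(\int_0^KA\,du\Big)^{\otimes2}.$$
This proves (5). It also shows that, for every admissible sampler,
$$h^{-2}V^N=\mathbb EY^{\otimes2}+\frac1N\sum_{t,s}\Big(\mathbb P(j_t=j_s)-\frac1N\Big)\mathbb E[A_t(z)\otimes A_s(z)]+o(1).\tag{14}$$
The double sum, with its prefactor, equals $\mathbb E\operatorname{Cov}(X\mid z_1,\dots,z_N)$ and is positive semidefinite.

**The interaction term.** If $t,s$ are good and $|t-s|<\ell$, the positions covered by their windows carry distinct labels. The covariance of $Q_t$ and $Q_s$ is then the same as on a fresh stream. Replacing $w_s,R_s$ by $w_t,R_t$ costs $\tilde O(N^{-1/3})$ per pair.

On a fresh stream at fixed $W$, orthogonality and Lemma 2 give
$$\sum_{|n|<\ell}\mathbb E[Q_0\otimes Q_n]=\sum_{|n|<\ell}\mathbb E[U_0\otimes U_n]-\mathbb E\Big(\sum_{s<\ell}\hat a_s(z)\Big)^{\otimes2}=\Gamma(W)+o(1).$$
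The left side is the long-run covariance of a stationary sequence, so $\Gamma\succeq0$. For every admissible sampler, the pairs with $|t-s|<\ell$ therefore contribute $\int_0^KR\Gamma R^\top du+o(1)$ to $\mathbb EY^{\otimes2}$.

Under IID or $\mathrm{RR}_c$, two windows with $|t-s|\ge\ell$ share two labels with probability at most $\ell^4(2/N)^2$. These pairs contribute $\tilde O(1/N)$.

**The additive term.** The diagonal of the double sum in (14) contributes $\int_0^K\mathbb EA^{\otimes2}du$ in the limit. Under IID all other terms vanish. Under $\mathrm{RR}_c$ they vanish across cycles, and within a cycle their coefficient is
$$\frac{c-1}{cN-1}-\frac1N=-\frac1{cN}+O(N^{-2}).$$
Passing to Riemann integrals gives (3).

Finally, let $\bar A_c(u,z)$ be the average of $A(\cdot,z)$ over the cycle containing $u$. Then (3) reads
$$V_c=h^2\int_0^K\big[R\Gamma R^\top+\mathbb E(A-\bar A_c)^{\otimes2}\big]du,$$
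and $V_{\rm IID}$ is the same expression with $\bar A_c$ replaced by zero. Averaging over cycles is an orthogonal projection, and the ranges are nested when $c$ divides $c'$. Testing against any vector gives (4). □

## D GAUSSIAN NOISE AND PROOF OF THEOREM 2

**Hermite expansion.** The polar map is odd and $\|\operatorname{Polar}(z)\|^2=r$ almost surely. Hence only odd degrees occur and $\sum_kp_k=1$. Put $\Lambda_k=\mathbb EP_k^{\otimes2}$. Mehler's identity states that
$$\mathbb E\big[P_k(\rho z+\sqrt{1-\rho^2}\,z')\mid z\big]=\rho^kP_k(z)$$
for an independent copy $z'$.

At $W_0$, the stationary buffer multiplied by $\sqrt{1-\beta^2}$ has the law of $z$. It has correlation $\beta^{|n|}$ with itself at lag $n$, and correlation $\beta^s\sqrt{1-\beta^2}$ with $\zeta_{-s}$. Summing geometric series gives
$$\Sigma=\sum_k\tau_k\Lambda_k,\qquad a=\sum_k\frac{(1-\beta^2)^{k/2}}{1-\beta^k}P_k,\qquad\mathbb Ea^{\otimes2}=\sum_k\alpha_k\Lambda_k.$$
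Taking traces proves (7) for every covariance.

*Proof of (a).* For $z=\sigma G$, invariance under signed permutations of rows and columns makes $\Sigma$ and $\mathbb Ea^{\otimes2}$ scalar. Thus $\mathbb Ea^{\otimes2}=\chi\Sigma$. The same invariance gives
$$\mathbb E[\operatorname{Polar}(G)\otimes G]=\frac{\mathbb E\|G\|_*}{mr}\,I.$$
By scale invariance,
$$b(W)=\mathbb E\operatorname{Polar}\Big(G+\sigma^{-1}\sqrt{\tfrac{1+\beta}{1-\beta}}\,\nabla F(W)\Big).$$
Differentiating the Gaussian density shows that $h\,Db(W_0)$ is a multiple of $H$, with eigenvalue $x$ on $e$. So $R(u)$ is symmetric and acts on $e$ by $\exp(-x(K-u))$. The first ratio in (6) follows from (3) and
$$\frac{c^{-1}\big(\int_0^c\exp(-xu)\,du\big)^2}{\int_0^c\exp(-2xu)\,du}=\frac{\tanh(cx/2)}{cx/2}.$$

Under SO, $U_{t+N}=U_t$ for $t\ge2\ell$, because the mean path is constant. Up to $\tilde O(1)$ terms, $\sum_tR_tU_t$ is therefore a one-epoch RR sum with weight $\sum_{k=0}^{K-1}R(u+k)$. The calculation of Appendix C applies to this weight unchanged. Let $v^\circ$ be the one-epoch limit with weight $\exp(-x(1-u))$. Then
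$$v_{\rm SO}=v^\circ\Big(\sum_{k=0}^{K-1}\exp(-kx)\Big)^2,\qquad v_1=v^\circ\sum_{k=0}^{K-1}\exp(-2kx).$$
Their quotient is the second ratio in (6). □

*Proof of (b).* For good $t$ and $s$, the buffers $\hat M_t(0)$ and $\hat M_s(0)$ are positive multiples of $\sum_iu_iz_i$ and $\sum_iu'_iz_i$. Here $u,u'$ are unit vectors with nonnegative entries. Mehler's identity gives
$$\mathbb E[Q_t\otimes Q_s\mid j]=\sum_k\Big[\Big(\sum_iu_iu_i'\Big)^k-\sum_i(u_iu_i')^k\Big]\Lambda_k\succeq0.$$
Each $R_t$ acts on $e$ by a positive scalar. We may therefore discard the pairs with $|t-s|\ge\ell$ from $e^\top\mathbb EY^{\otimes2}e$, and also discard the additive term of (14). The remaining pairs give
$$h^2\int_0^Ke^\top R\Gamma R^\top e\,du+o(1)=(1-\chi)v_{\rm IID}+o(1).\qquad\square$$

*Proof of (c).* Taylor's formula and Lemma 4 give
$$\mathbb EF(W_T)=F(W_0)+\tfrac12\operatorname{tr}\big(H\,\mathbb E\Delta_T^{\otimes2}\big)+o(1/N).$$
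Equation (5) yields the population gap. With $\bar z=N^{-1}\sum_iz_i$, the expected training loss has the extra term $\mathbb E\langle\bar z,\Delta_T\rangle$. Since $Y$ is orthogonal to $\bar z$, (13) shows that this term is
$$-hN^{-2}\sum_t\mathbb E\langle z,A_t(z)\rangle+o(1/N).$$
Its leading part does not depend on the sampler. □

## E PROOF OF THEOREM 3

Formula (7) was proved in Appendix D. Both $\alpha_k$ and $\tau_k$ decrease in $k$, and $\tau_k\ge1$. We have $\alpha_1=\tau_1$ and $\tau_3/\tau_1=\kappa$. For $k\ge2$, the inequality $(1-\beta^2)^k<1-\beta^{2k}$ gives $\alpha_k<\tau_k$.

*Proof of (a).* A bounded nonzero map is not linear, so $p_1<1$ and $\chi<1$. Also $\chi\ge p_1$. Testing the polar factor against the linear function $z$ gives
$$rp_1\ge\frac{(\mathbb E\|z\|_*)^2}{\mathbb E\|z\|^2}\ge\frac{(\mathbb E\|z\|)^2}{\mathbb E\|z\|^2}\ge\frac2\pi.$$
For the last step, normalize so that $\|z\|^2=\sum_i\lambda_i\gamma_i^2$ with $\sum_i\lambda_i=1$ and standard normal $\gamma_i$. Then $\|z\|\ge\sum_i\lambda_i|\gamma_i|$. □

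*Proof of (b).* For $\rho\in[0,1]$, let $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$ with $G'$ an independent copy, and put
$$Z_\rho=r^{-1/2}\begin{pmatrix}0&G_\rho\\G_\rho^\top&0\end{pmatrix}.$$
Mehler's identity gives
$$\sum_kp_k\rho^k=\frac1{2r}\mathbb E\operatorname{tr}[\operatorname{sign}(Z_1)\operatorname{sign}(Z_\rho)].\tag{15}$$
By Wick's formula, normalized mixed moments of $Z_1,Z_\rho$ converge to sums over noncrossing pairings, with weight $\rho$ for each mixed pair. These are the moments of two standard semicircular variables of correlation $\rho$. Let $u_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ be the orthonormal polynomials of the semicircle law. The free Mehler identity (Bożejko et al., 1997, case $q=0$) then gives
$$\frac1{2r}\mathbb E\operatorname{tr}[u_k(Z_1)u_l(Z_\rho)]\to\rho^k\,\mathbf 1_{k=l}.$$
The $k$th coefficient of the sign function in this basis vanishes for even $k$. For odd $k$ it is
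$$\frac1\pi\int_0^\pi\operatorname{sign}(\cos\theta)\,[\cos k\theta-\cos(k+2)\theta]\,d\theta=\frac2\pi\sin\frac{k\pi}2\Big(\frac1k+\frac1{k+2}\Big).$$
Approximate the sign function by partial sums of this expansion. The expected spectral distributions converge with all moments to the semicircle law, which has no atom at zero. By Cauchy–Schwarz, the resulting error in (15) vanishes when first $r$ and then the degree tend to infinity.

Thus (15) converges to the generating function of (8). Both sequences are probability vectors, so the weights converge in $\ell^1$, and (7) passes to the limit.

As $\beta\to1$, we have $(1-\beta)\tau_k\to2/k$, while $(1-\beta)\alpha_k\to0$ for $k\ge3$. Both are bounded by 2. Hence $\chi\to p_1/\sum_k(p_k/k)$. Partial fractions give
$$\sum_{k\text{ odd}}\frac1k\Big(\frac1k+\frac1{k+2}\Big)^2=\frac78\zeta(3)+\frac14+\frac{\pi^2}{16},$$
and the first term of this sum is $16/9$. □

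*Proof of (c).* Write $z=PS$ with $P=\operatorname{Polar}(z)$ and $S\succ0$, and let $\nu_i$ be the eigenvalues of $S$. The Wishart matrix $S^2$ has density proportional to $(\det S)^{m-r-1}\exp(-\|SB^{-1}\|^2/2)$. The map $S\mapsto S^2$ has Jacobian $\prod_{i\le j}(\nu_i+\nu_j)$. So $S$ has density proportional to
$$\exp(-\|SB^{-1}\|^2/2)\;(\det S)^{m-r}\prod_{i<j}(\nu_i+\nu_j)\;\mathbf 1_{S\succ0}.$$
The product over $i<j$ is the determinant of $\Omega\mapsto S\Omega+\Omega S$ on skew-symmetric matrices. This operator is positive definite and linear in $S$. All factors after the exponential are therefore log-concave.

It follows that $Z=SB^{-1}=P^\top G$ has, on a subspace of dimension $r(r+1)/2$, a standard Gaussian density times a log-concave function. Any such law has covariance at most the identity (Brascamp & Lieb, 1976). Since $G=PZ$, we have $\|Z\|=\|G\|$, and so
$$\|\mathbb EZ\|^2\ge mr-r(r+1)/2.$$
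Now test $P$ against the linear function $G(\mathbb EZ)^\top$. Their expected inner product is $\|\mathbb EZ\|^2$, and the test function has second moment $m\|\mathbb EZ\|^2$. Thus
$$p_1\ge\frac{\|\mathbb EZ\|^2}{mr}\ge1-\frac{r+1}{2m}.$$
By (7), $1/(1-\chi)\ge1+\tau_1p_1/[\tau_3(1-p_1)]$, which gives the claim. □

*Proof of (d).* Let $Z$ be the $r\times r$ matrix that keeps the entries $G_{11}$, $G_{k-1,k}$ and $G_{k,k-1}$ for $2\le k\le r$, and is zero elsewhere. Its leading principal minors satisfy
$$d_0=1,\qquad d_1=G_{11},\qquad d_k=-G_{k-1,k}G_{k,k-1}\,d_{k-2}.$$
They are almost surely nonzero. Put $D=\operatorname{diag}(\varepsilon,\dots,\varepsilon^r)$ and $Z_\varepsilon=DZD$. Let $O$ be any limit point of $\operatorname{Polar}(Z_\varepsilon)$ as $\varepsilon\downarrow0$. It is an orthogonal matrix.

With $\xi=e_1\wedge\dots\wedge e_k$, the $k$th compound matrix satisfies
$$\varepsilon^{-k(k+1)}\wedge^kZ_\varepsilon\to d_k\,\xi\xi^\top.$$
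The matrix $\operatorname{Polar}(Z_\varepsilon)^\top Z_\varepsilon$ and all its compounds are symmetric positive semidefinite. Hence so is $d_k(\wedge^kO^\top)\xi\xi^\top$, which forces $(\wedge^kO^\top)\xi=\operatorname{sign}(d_k)\,\xi$.

So $O^\top$ preserves each leading coordinate subspace, with determinant $\operatorname{sign}(d_k)$ there. Being orthogonal, it is diagonal, and
$$O_{kk}=\operatorname{sign}(d_kd_{k-1})=(-1)^{k-1}\operatorname{sign}\Big(G_{11}\prod_{i=2}^kG_{i-1,i}G_{i,i-1}\Big).$$
The limit point is unique, so $\operatorname{Polar}(Z_\varepsilon)\to O$ almost surely. The entry $O_{kk}$ has unit $L^2$ norm and is odd in $2k-1$ separate variables. Its Hermite degrees are therefore at least $2k-1$. Evaluated at the Hermite weights of $O$, the ratio (7) is at most
$$\frac1r\sum_{k\ge1}\alpha_{2k-1}\le\frac1{r(1-\beta)^2}\cdot\frac{1-\beta^2}{1-(1-\beta^2)^2}<\frac{1+\beta}{\beta^2(1-\beta)r}.$$

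Pad $Z_\varepsilon$ with $m-r$ zero rows, and replace each zero entry by $\delta G_{ij}$. This noise is nondegenerate and has independent entries. The polar map is continuous at full rank. Letting $\delta\to0$ and then $\varepsilon\to0$, its polar factor therefore converges in $L^2$ to the padded $O$. The Hermite weights converge in $\ell^1$, so the strict bound holds for suitable positive $\delta$ and $\varepsilon$. □

## F LIMITATIONS

The results on iterates take $N\to\infty$ with the dimension, momentum and number of epochs fixed, and they assume an independently drawn pool. The large-rank limit is taken afterwards. They are therefore not a quantitative model of a network with more parameters than data.

The explicit constants, the floor over orders and the loss comparison use the Gaussian model started at a local minimizer. The last two also use isotropy, and the floor does not cover orders chosen from the gradients. None of the results is a stationarity guarantee, since the common mean path can be biased at fixed momentum.
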